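\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LE}{\textnormal{LE-}\ensuremath{\mathcal{ALC}}}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Kc}{\overline{\mathcal{K}}}
\newcommand{\HA}{\mathbf{F}_{\omega^\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\lm}{{\triangleright}}
\newcommand{\rmk}{{\triangleleft}}
\newcommand{\fakeparagraph}[1]{\par\smallskip\textit{#1}\ \ }

\title{Query Answering with Role Axioms\\ in Lattice-based Description Logic}
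\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \LE\ reasons about enriched formal contexts. Manoorkar and Wang showed that its tableaux algorithm yields finite universal models for query answering, and asked for necessary and sufficient conditions on the shape of RBox axioms under which such an algorithm exists. We give such conditions for axioms built from role chains and role intersection, where a shape bounds the lengths of the chains and the number of conjuncts, and the number of role names is unrestricted. For empty or acyclic TBoxes, there are exactly three maximal sets of shapes for which consistency and relationship, membership and subsumption queries are decidable. Exactly two of them admit finite universal models. For empty TBoxes, consistency is coNP-complete for two of the three sets and hyper-Ackermannian ($\HA$-complete) for the third. We also show that if all roles are reflexive, then arbitrary RBoxes and cyclic TBoxes together are decidable and admit finite universal models.
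\end{abstract}

\section{Introduction}\label{sec:intro}

A knowledge base in description logic \cite{handbook} records facts about individuals in an ABox, relationships between concepts in a TBox, and relationships between roles in an RBox. RBoxes have to be restricted with care. Unrestricted role chain axioms make $\mathcal{ALC}$ undecidable \cite{BGM}, and this is why expressive description logics impose regularity conditions on them \cite{HS}.

The logic \LE\ of van der Berg et al.~\cite{LEALC} is the counterpart of $\mathcal{ALC}$ for Formal Concept Analysis \cite{GW}. Its concepts form a lattice which need not be distributive, and its roles relate objects to features. ABox consistency is decided in polynomial time by a tableaux algorithm. Manoorkar and Wang \cite{MW} showed that the finite model built by this algorithm is universal for relationship, membership and subsumption queries. They also added rules which impose an inclusion between two roles at a single individual, and observed that some rules of this kind may destroy termination. They left open for which shapes of RBox axioms a tableaux algorithm can be obtained, and how to treat cyclic TBoxes \cite[Section~5]{MW}.

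Earlier work gives particular cases and sufficient conditions. A tableaux algorithm for reflexive, symmetric and transitive roles is developed in \cite{roughDL}. For the underlying modal logics, there are labelled calculi for the combinations of five standard axioms \cite{labelled}, and terminating tableaux for the basic logics \cite{refutation}. The closest general result is due to Greco et al.~\cite{APT}, who prove cut elimination for all analytic inductive extensions, and the finite model property when the structural rules satisfy additional conditions.

In this paper, we obtain conditions which are both necessary and sufficient. We consider axioms $v_1\sqcap\dots\sqcap v_k\sqsubseteq u$, where the \emph{bodies} $v_i$ and the \emph{head} $u$ are role chains, and the incidence relation $I$ is the empty chain. The \emph{shape} of an axiom bounds the length of its head, the length of its bodies, and their number. For empty TBoxes and an unrestricted supply of role names, Theorem~\ref{thm:main} gives the following picture.
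\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textbf{shapes allowed} & \textbf{consistency} & \textbf{finite universal models}\\
\hline
head of length $\le 1$ & $\HA$-complete & yes\\
one body, of length $\le 1$ & coNP-complete & yes\\
one body, total length $\le 2$ & coNP-complete & no\\
any set not contained in one of these & undecidable & no\\
\hline
\end{tabular}
\end{center}
The second row contains the counterparts of all classical role chain axioms, with no regularity condition. In the first row, the lower bound needs no chains: axioms $R_1\sqcap R_2\sqsubseteq R_3$, where each $R_i$ is a role name or $I$, already raise the complexity from polynomial time to beyond every multiply-recursive bound.

Finally, we show that no restriction on shapes or on TBoxes is needed if every role is reflexive, as in the theory of rough concepts \cite{rough}, or if every role contains $I$ (Theorem~\ref{thm:refl}).

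Our model construction is the unary case of the frames of \cite{GJ,APT}, extended with individual names and TBoxes. Higman's lemma was used to obtain finite residuated structures by Blok and van Alten \cite{BvA}. Theorem~\ref{thm:refl} is an analogue of their result and of the complexity analysis of weakening by Greati and Ramanayake \cite{GR}. Two of our lower bounds use a side branch of a derivation to check a condition, an idea which goes back to Lincoln et al.~\cite{LMSS}.

\emph{Structure of the paper.} Section~\ref{sec:prelim} recalls \LE\ and defines RBox axioms and their shapes. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} lists some remaining problems. One reduction is deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation for \LE, following \cite{LEALC,MW}, and states the results on words that we use.

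\subsection{Enriched formal contexts}

A \emph{formal context} $(A,X,I)$ consists of a set $A$ of objects, a set $X$ of features, and a relation $I\subseteq A\times X$. For $B\subseteq A$, let $B^\uparrow$ be the set of features shared by all objects in $B$, and define $Y^\downarrow$ dually for $Y\subseteq X$. Sets of these forms are \emph{stable}. A \emph{formal concept} is a pair $c=(\val{c},\descr{c})$ with $\val{c}^\uparrow=\descr{c}$ and $\descr{c}^\downarrow=\val{c}$. Ordered by inclusion of their extensions $\val{c}$, formal concepts form a complete lattice, in which $c\le d$ iff $\val{c}\times\descr{d}\subseteq I$. In lattice expressions, an object $a$ stands for $(a^{\uparrow\downarrow},a^\uparrow)$ and a feature $x$ for $(x^\downarrow,x^{\downarrow\uparrow})$. Every formal concept is a join of objects and a meet of features.

Let $\Sigma$ be a finite set of role names other than $I$, divided into box roles $\Sigma_\Box$ and diamond roles $\Sigma_\Diamond$. We always write the object first, so the term $xR_\Diamond a$ of \cite{MW} becomes $a\,r\,x$ with $r\in\Sigma_\Diamond$. An \emph{enriched formal context} has, for each $r\in\Sigma$, a relation $r\subseteq A\times X$ which is \emph{$I$-compatible}: all its rows $\{x\mid a\,r\,x\}$ and columns $\{a\mid a\,r\,x\}$ are stable. Such a relation defines maps $f_r$ and $g_r$ on formal concepts by
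\[
f_r(c)\le d\quad\text{iff}\quad \val{c}\times\descr{d}\subseteq r\quad\text{iff}\quad c\le g_r(d).
\]
Thus $f_r$ preserves all joins and $g_r$ all meets. Moreover, $\descr{f_r(a)}$ is the row of $a$, and $\val{g_r(x)}$ is the column of $x$.

\subsection{Description logic \LE\ with RBoxes}

Concepts are built from atomic concepts $D$ by
\[
C::= D\mid C\wedge C\mid C\vee C\mid [r]C\ \ (r\in\Sigma_\Box)\mid \dia{r}C\ \ (r\in\Sigma_\Diamond).
\]
An interpretation $\M$ consists of an enriched formal context and an assignment of objects to object names $b$, of features to feature names $y$, and of formal concepts to atomic concepts. The connectives denote meet, join, $g_r$ and $f_r$, respectively. An ABox is a finite set of assertions $bIy$, $b\,r\,y$, $b:C$, $y::C$ and negations of these. Here $b:C$ means $b^\M\le C^\M$, and $y::C$ means $C^\M\le y^\M$. A TBox is a finite set of inclusions $C_1\sqsubseteq C_2$, meaning $C_1^\M\le C_2^\M$. It is \emph{acyclic} if it consists of definitions $D\equiv C$ of distinct atomic concepts, none of which depends on itself.

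A \emph{role chain} is a word $w\in\Sigma^*$. Let $f_\eps$ be the identity and $f_{uv}=f_u\circ f_v$, and put $a\,w\,x$ iff $f_w(a)\le x$. The empty chain $\eps$ then denotes $I$, and we use the two symbols interchangeably. Up to the order of the factors, concatenation is the $I$-composition of \cite{rough}:
\[
a\,(uv)\,x\quad\text{iff}\quad \forall a'\big(\forall x'(a\,v\,x'\Rightarrow a'Ix')\Rightarrow a'\,u\,x\big).
\]

\begin{definition}
An \emph{RBox axiom} is an expression $v_1\sqcap\dots\sqcap v_k\sqsubseteq u$ with $k\ge1$ and $u,v_i\in\Sigma^*$. It holds in $\M$ if the intersection of the relations $v_i$ is contained in the relation $u$. An \emph{RBox} is a finite set of such axioms.

A \emph{shape} is a triple $(m,n,k)$ with $m,n\ge0$ and $k\ge1$, where $k=1$ if $n=0$. An axiom has this shape if its head has length at most $m$ and it has at most $k$ bodies, each of length at most $n$. For a set $S$ of shapes, an \emph{$S$-RBox} is an RBox, over any finite $\Sigma$, each of whose axioms has a shape in $S$.
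\end{definition}

Shapes are upper bounds because chains can be padded with $I$ and bodies can be repeated. An axiom says that
\begin{equation}\label{eq:axiom}
f_u(c)\le f_{v_1}(c)\vee\dots\vee f_{v_k}(c)
\end{equation}
whenever $c$ is an object. Both sides preserve joins, so this is equivalent to \eqref{eq:axiom} for all formal concepts $c$. Note that the direction is opposite to the one for Kripke frames: the principle $\dia{r}\dia{s}C\sqsubseteq\dia{t}C$ is expressed by $t\sqsubseteq rs$.

A \emph{knowledge base} $\K=(\A,\T,\R)$ consists of an ABox, a TBox and an RBox, and it is \emph{consistent} if it has a model. The \emph{basic queries} are the Boolean relationship, membership and subsumption queries of \cite{MW}, namely $bIy$, $b\,r\,y$, $b:C$, $y::C$ and $C_1\sqsubseteq C_2$. To answer a query $q$ is to decide whether $\K\models q$. The \emph{items} of $\K$ are the individual names and the subconcepts occurring in it. When queries are given, we count their symbols as occurring in $\K$ and as part of its size $|\K|$. A model of $\K$ is \emph{universal} if, among the basic queries over the items of $\K$, it satisfies exactly those that $\K$ entails.

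\subsection{Subwords and lossy channel systems}\label{ssec:wqo}

A \emph{subword} of a word is obtained by deleting letters. A sequence of words $z_0,z_1,\dots$ is \emph{bad} if no word is a subword of a later one. Over a finite alphabet, bad sequences are finite \cite{Higman}, and hence languages closed under subwords are regular.

Let $F_{\omega^\omega}$ be the function at level $\omega^\omega$ of the fast-growing hierarchy. The class $\HA$ of \emph{hyper-Ackermannian} problems consists of those decidable in time $F_{\omega^\omega}(e(n))$ for a multiply-recursive function $e$ \cite{Schmitz}. It is closed under complement and under elementary increases of the running time. We use two results about it.

\fakeparagraph{Length function theorem \cite{SS,Schmitz}.} For each polynomial $g$ there is a multiply-recursive $e$ such that every bad sequence over $p$ letters with $|z_i|\le g^i(n)$ for all $i$ has length at most $F_{\omega^\omega}(e(n+p))$.

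\fakeparagraph{Lossy channel systems \cite{CS,Schmitz}.} Such a system has finitely many states, messages, and transitions of the forms $(q,!a,q')$ and $(q,?a,q')$. A configuration $(q,z)$ consists of a state and a word of messages. The two kinds of transitions lead from $(q,z)$ to $(q',za)$ and from $(q,az)$ to $(q',z)$, respectively, and messages may be lost at any time. Deciding whether $(q_0,\eps)$ can reach $(q_f,\eps)$ is $\HA$-hard.

\section{Query answering over \LE\ knowledge bases with RBoxes}\label{sec:main}

We single out three conditions on a set $S$ of shapes, which restrict heads, bodies and total length:
\begin{itemize}
\item[(H)] $m\le1$ for all $(m,n,k)\in S$;
\item[(B)] $n\le1$ and $k=1$ for all $(m,n,k)\in S$;
\item[(L)] $m+n\le2$ and $k=1$ for all $(m,n,k)\in S$.
\end{itemize}
An RBox satisfies one of these conditions if it is an $S$-RBox for some $S$ that does.

\begin{theorem}\label{thm:main}
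Let $S$ be a set of shapes, and consider knowledge bases with an $S$-RBox and an empty TBox.
\begin{enumerate}
\item If $S$ satisfies (H), (B) or (L), then consistency and basic query answering are decidable. Otherwise there is a fixed $S$-RBox for which both are undecidable.
\item All consistent knowledge bases have finite models iff $S$ satisfies (H) or (B). In that case a finite universal model can be computed.
\item Under (H), consistency is in $\HA$, and it is $\HA$-hard for $S=\{(1,1,2)\}$. Under (B) or (L), it is in coNP, and it is coNP-hard for $S=\{(1,1,1)\}$.
\end{enumerate}
Items 1 and 2 also hold for acyclic TBoxes.
\end{theorem}

An RBox is \emph{reflexive} (resp.\ \emph{co-reflexive}) if it contains $r\sqsubseteq I$ (resp.\ $I\sqsubseteq r$) for every $r\in\Sigma$. Its other axioms are arbitrary.

\begin{theorem}\label{thm:refl}
For knowledge bases with an arbitrary TBox and a reflexive RBox, consistency and basic query answering are $\HA$-complete, and a finite universal model of each consistent knowledge base can be computed. The same holds for co-reflexive RBoxes.
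\end{theorem}

We first construct universal models for all knowledge bases. We then prove the upper and the lower bounds, and assemble the theorems in Section~\ref{ssec:proof}.

\subsection{Universal model for \LE\ knowledge bases}

A \emph{sequent} of $\K$ is an expression $\alpha\vdash_w\beta$, where $w\in\Sigma^*$ is its \emph{label}, $\alpha$ is an item other than a feature name, and $\beta$ is an item other than an object name. It is \emph{true} in $\M$ if $f_w(\alpha^\M)\le\beta^\M$. It is \emph{short} if $|w|\le1$. We identify each basic query, and hence each positive assertion, with the short sequent that expresses it.

The \emph{initial sequents}, which we regard as rules without premises, are $D\vdash_\eps D$ for atomic $D$, and $b\vdash_s y$ for $(b\,s\,y)\in\A$ with $s\in\Sigma\cup\{\eps\}$. The other rules are as follows, where only items of $\K$ may occur.
\begin{gather*}
\frac{C\vdash_w\beta}{b\vdash_w\beta}\ (b:C\in\A)\qquad\qquad
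\frac{\alpha\vdash_w C}{\alpha\vdash_w y}\ (y::C\in\A)\\[2mm]
\frac{C_i\vdash_w\beta}{C_1\wedge C_2\vdash_w\beta}\qquad
\frac{\alpha\vdash_w C_1\quad\alpha\vdash_w C_2}{\alpha\vdash_w C_1\wedge C_2}\qquad
\frac{C_1\vdash_w\beta\quad C_2\vdash_w\beta}{C_1\vee C_2\vdash_w\beta}\qquad
\frac{\alpha\vdash_w C_i}{\alpha\vdash_w C_1\vee C_2}\\[2mm]
\frac{C\vdash_{wr}\beta}{\dia{r}C\vdash_w\beta}\,\Diamond_L\qquad
\frac{\alpha\vdash_w C}{\alpha\vdash_{rw}\dia{r}C}\,\Diamond_R\qquad
\frac{C\vdash_w\beta}{[r]C\vdash_{wr}\beta}\,\Box_L\qquad
\frac{\alpha\vdash_{rw}C}{\alpha\vdash_w[r]C}\,\Box_R\\[2mm]
\frac{\alpha\vdash_{w'}C_1\quad C_2\vdash_w\beta}{\alpha\vdash_{ww'}\beta}\ (C_1\sqsubseteq C_2\in\T)\\[2mm]
\frac{\alpha\vdash_{wv_1w'}\beta\quad\cdots\quad\alpha\vdash_{wv_kw'}\beta}{\alpha\vdash_{wuw'}\beta}\ (v_1\sqcap\dots\sqcap v_k\sqsubseteq u\in\R)
\end{gather*}
Row by row, we call these the name, lattice, modal, TBox and RBox rules. A set $U$ of sequents is \emph{saturated} if it is closed under all rules. The \emph{completion} $\Kc$ is the least saturated set, that is, the set of derivable sequents. We write $U(\alpha,\beta)$ for the language $\{w\mid(\alpha\vdash_w\beta)\in U\}$.

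A language $L$ is \emph{closed} if, for each axiom of $\R$, it contains $wuw'$ whenever it contains all the words $wv_iw'$. So the RBox rule says that each $U(\alpha,\beta)$ is closed. We write $\cl(L)$ for the least closed language containing $L$.

\begin{lemma}\label{lem:model}
Let $\K^+$ be $\K$ without its negative assertions.
\begin{enumerate}
\item Every sequent in $\Kc$ is true in every model of $\K^+$.
\item For each saturated $U$ there is a model $\M_U$ of $\K^+$ all of whose true sequents belong to $U$. If all the languages $U(\alpha,\beta)$ are regular, then $\M_U$ can be taken finite.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, each rule preserves truth. For the name, lattice and TBox rules, this holds because the maps $f_w$ preserve joins and hence order. The modal rules also use the adjunction between $f_r$ and $g_r$. For the RBox rule, \eqref{eq:axiom} gives $f_{wuw'}(c)\le\bigvee_i f_{wv_iw'}(c)$.

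For item 2, take a congruence on $\Sigma^*$ such that each $U(\alpha,\beta)$ is a union of classes. If these finitely many languages are regular, choose it of finite index. The objects of $\M=\M_U$ are $a_{w,\alpha}$ and its features are $x_{z,\beta}$, where $w$ and $z$ are taken modulo the congruence. For $s\in\Sigma\cup\{\eps\}$ put
\begin{equation}\label{eq:rel}
a_{w,\alpha}\ s\ x_{z,\beta}\quad\text{iff}\quad zsw\in U(\alpha,\beta).
\end{equation}
The $r$-row of $a_{w,\alpha}$ is $a_{rw,\alpha}^\uparrow$, and the $r$-column of $x_{z,\beta}$ is $x_{zr,\beta}^\downarrow$. So $r$ is $I$-compatible, and
\[
f_r(a_{w,\alpha})=a_{rw,\alpha},\qquad g_r(x_{z,\beta})=x_{zr,\beta}.
\]
It follows that \eqref{eq:rel} holds for every chain $s$. As the languages are closed, $\M$ satisfies $\R$.

Write $a_\alpha=a_{\eps,\alpha}$ and $x_\beta=x_{\eps,\beta}$. Put $b^\M=a_b$, $y^\M=x_y$ and $D^\M=a_D$. We show by induction that, for every concept $C$ among the items,
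\begin{equation}\label{eq:truth}
a_C\le C^\M\le x_C.
\end{equation}
Recall that $a\le a'$ iff $a'^\uparrow\subseteq a^\uparrow$, and $x\le x'$ iff $x^\downarrow\subseteq x'^\downarrow$. The atomic case follows from $D\vdash_\eps D$. The lattice and modal rules give
\[
\begin{array}{ll}
a_{C_1\wedge C_2}\le a_{C_1}\wedge a_{C_2}, & x_{C_1}\wedge x_{C_2}\le x_{C_1\wedge C_2},\\[1mm]
a_{C_1\vee C_2}\le a_{C_1}\vee a_{C_2}, & x_{C_1}\vee x_{C_2}\le x_{C_1\vee C_2},\\[1mm]
a_{\dia{r}C}\le a_{r,C}=f_r(a_C), & x_C\le x_{r,\dia{r}C}=g_r(x_{\dia{r}C}),\\[1mm]
f_r(a_{[r]C})=a_{r,[r]C}\le a_C,\qquad & g_r(x_C)=x_{r,C}\le x_{[r]C}.
\end{array}
\]
Together with monotonicity and adjunction, each row proves one inductive case.

Relational assertions hold by the initial sequents. If $b:C\in\A$, then $a_b\le a_C\le C^\M$ by the name rule, and dually for $y::C$. If $C_1\sqsubseteq C_2\in\T$, the TBox rule says that $x_{C_1}^\downarrow\times a_{C_2}^\uparrow\subseteq I$, so $C_1^\M\le x_{C_1}\le a_{C_2}\le C_2^\M$. Thus $\M\models\K^+$. Finally, if $\alpha\vdash_w\beta$ is true, then $a_{w,\alpha}=f_w(a_\alpha)\le f_w(\alpha^\M)\le\beta^\M\le x_\beta$, and so $w\in U(\alpha,\beta)$.
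\end{proof}

\begin{corollary}\label{cor:univ}
$\K$ is consistent iff there is no $\neg q\in\A$ with $q\in\Kc$. In that case $\K$ entails exactly the sequents in $\Kc$, and $\M_U$ is a universal model of $\K$ for every saturated $U$ with the same short sequents as $\Kc$.
\end{corollary}

\begin{proof}
If there is such a $q$, then $\K$ is inconsistent by Lemma~\ref{lem:model}(1). Suppose there is none. By both items of the lemma, the short sequents true in $\M_U$ are exactly those in $\Kc$, so $\M_U\models\K$. For $U=\Kc$ the same holds for all sequents. The claims follow.
\end{proof}

So it suffices to decide the short sequents of $\Kc$. Once they are known, a finite universal model can be computed whenever one exists, by enumerating finite interpretations. Below, $h(C)$ is the height of the syntax tree of $C$, and every individual name has height $H$, where $H\ge1$ is least such that $H>h(C)$ for all concepts $C$ among the items. In the name, lattice and modal rules, $h(\alpha)+h(\beta)$ is larger for the conclusion than for each premise.

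\subsection{Short heads and reflexive roles}

With an axiom such as $I\sqsubseteq r$, the completion is in general infinite. Under (H), however, only a bounded part of each label consists of roles that cannot be freely inserted.

\begin{lemma}\label{lem:H}
Suppose that $\R$ satisfies (H) and $\T$ is empty, or that $\R$ is co-reflexive. Then the languages $\Kc(\alpha,\beta)$ are regular, and deciding membership in $\Kc$ is in $\HA$.
\end{lemma}

\begin{proof}
Let $Z$ be the least subset of $\Sigma$ that contains $r$ whenever some axiom has head $r$ and all its bodies in $Z^*$. By induction on this definition, inserting a letter of $Z$ into a word of a closed language gives a word of that language. Let $\|w\|$ be the number of positions of $w$ whose letter is outside $Z$. We claim that
\begin{equation}\label{eq:weight}
\|w\|\le h(\alpha)+h(\beta)+1\quad\text{for all }w\in\Kc(\alpha,\beta).
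\end{equation}
In the co-reflexive case $Z=\Sigma$, and there is nothing to prove. Under (H), each axiom has a body $v_i$ with $\|v_i\|\ge\|u\|$. Indeed, if $\|u\|>0$, then $u$ is a single letter outside $Z$, so some body is outside $Z^*$. Hence the RBox rule preserves \eqref{eq:weight}. The initial sequents satisfy it, and the remaining rules add at most one letter and increase the height.

For a finite set $B$ of sequents, let ${\uparrow}B$ be its closure under inserting letters of $Z$ into labels. Its languages are regular, and $B\subseteq\Kc$ implies ${\uparrow}B\subseteq\Kc$. Let $\ell\ge\max(|\K|,2)$ bound the lengths of the labels in $B$.

Suppose that ${\uparrow}B$ is not saturated, and take a rule instance with premises in ${\uparrow}B$ and conclusion outside it. In each premise, mark a copy of the label of a member of $B$ from which the premise arises by insertions. Delete from the parameters $w,w'$ of the rule all positions that are marked in no premise. The deleted letters are in $Z$. Therefore the new premises are still in ${\uparrow}B$, and the new conclusion is still outside it. There are at most $\ell$ premises, so the new parameters have total length at most $\ell^2$, and the new conclusion has a label of length at most $\ell^2+\ell$.

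The algorithm starts from $B=\emptyset$. It searches for such a bounded instance, adds its conclusion to $B$, and repeats. When no instance exists, ${\uparrow}B=\Kc$. Encode each added sequent $\alpha\vdash_w\beta$ as $w$ preceded by a new letter $(\alpha,\beta,\|w\|)$. By \eqref{eq:weight}, polynomially many letters suffice. If $w$ is a subword of $w'$ and $\|w\|=\|w'\|$, then $w'$ arises from $w$ by inserting letters of $Z$. So the codes form a bad sequence, whose lengths are controlled by iterates of $g(\ell)=\ell^2+\ell+1$. The length function theorem bounds the number of rounds, and the running time is elementary in this number and $|\K|$.
\end{proof}

\begin{lemma}\label{lem:refl}
If $\R$ is reflexive, then the languages $\Kc(\alpha,\beta)$ are regular, and deciding membership in $\Kc$ is in $\HA$.
\end{lemma}

\begin{proof}
By the axioms $r\sqsubseteq I$, closed languages are closed under subwords, and hence regular. Call a \emph{step} an application of a rule followed by deletions from the label. The \emph{rank} of a sequent in $\Kc$ is the least height of a tree of steps that derives it. Deleting letters from a label does not increase the rank.

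Consider the last step of a tree of least height for $\alpha\vdash_z\beta$. Remove from the parameters $w,w'$ of its rule the positions that do not survive in $z$. The result is a step with the same conclusion, whose premises have smaller rank and labels of length at most $|z|+|\K|$. Repeating this, we get a tree in which, going from the root towards the leaves, ranks strictly decrease and labels grow by at most $|\K|$ per step. On a branch, no label is a subword of a later label with the same items, since the earlier sequent has the larger rank. After prefixing each label with a letter $(\alpha,\beta)$, each branch is thus a bad sequence. The length function theorem bounds the height of the tree, and exhaustive search takes time elementary in this bound.
\end{proof}

\subsection{Short bodies and short axioms}

In this subsection $\T$ is empty and all axioms have one body. We read $v\sqsubseteq u$ as the string rewriting rule $u\to v$, and write $\to^*$ for rewriting in any number of steps. Then $\cl(L)=\{w\mid w\to^*z\text{ for some }z\in L\}$. Under (B), rewriting has the following \emph{splitting property}:
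\[
\text{if } w\to^*z_1z_2,\text{ then } w=w_1w_2\text{ with }w_1\to^*z_1\text{ and }w_2\to^*z_2.
\]
To see this, undo the steps one at a time. The right-hand side of a rule has at most one letter, so it cannot straddle the dividing point.

\begin{lemma}\label{lem:Bfinite}
If $\R$ satisfies (B), $\T$ is empty and $\K$ is consistent, then $\K$ has a finite universal model.
\end{lemma}

\begin{proof}
Let $N=2H+1$ and $N_{\alpha\beta}=N-h(\alpha)-h(\beta)\ge1$. Put $\varphi(w)=\{z\mid z\to^*w,\ |z|\le N\}$. By splitting, $\varphi(ww')$ consists of the words of length at most $N$ in $\varphi(w)\varphi(w')$. So the kernel of $\varphi$ is a congruence of finite index, and the languages
\[
U(\alpha,\beta)=\{w\mid \text{every }z\in\varphi(w)\text{ with }|z|\le N_{\alpha\beta}\text{ is in }\Kc(\alpha,\beta)\}
\]
are regular. We have $\Kc\subseteq U$, because the languages of $\Kc$ are closed. The two sets have the same short sequents, because $w\in\varphi(w)$ for $|w|\le1$. By Lemma~\ref{lem:model} and Corollary~\ref{cor:univ}, it remains to show that $U$ is saturated.

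It is closed under the RBox rule, since $w\to w'$ implies $\varphi(w)\subseteq\varphi(w')$. Consider a name, lattice or modal rule with premises in $U$. Let $\alpha,\beta$ be the items of its conclusion, and let $z$, with $|z|\le N_{\alpha\beta}$, rewrite to the label of its conclusion. The length bound for each premise is at least $N_{\alpha\beta}+1$. For a name or lattice rule, the premises with label $z$ are therefore in $\Kc$, and so $z\in\Kc(\alpha,\beta)$. For $\Diamond_L$, we have $zr\to^*wr$, so $zr\in\Kc(C,\beta)$ and $z\in\Kc(\dia{r}C,\beta)$. For $\Box_L$, split $z=z_1z_2$ with $z_1\to^*w$ and $z_2\to^*r$. Then $z_1\in\Kc(C,\beta)$, so $\Kc([r]C,\beta)$ contains $z_1r$ and hence $z$. The rules $\Box_R$ and $\Diamond_R$ are symmetric.
\end{proof}

The next lemma allows the rules $\Box_L$ and $\Diamond_R$ to be applied backwards. Under (L), its proof reorders rewriting steps as in Lambek's switching lemma \cite{Lambek}.

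\begin{lemma}\label{lem:switch}
Let $\R$ satisfy (B) or (L). In polynomial time one can compute a system $\R_0$ satisfying (B), with rewriting relation $\to_0$, and a set $P\subseteq\Sigma^2$, such that:
\begin{enumerate}
\item for $|s|\le1$, $w\to^*s$ iff $w\to_0^*s$, and this can be tested in polynomial time;
\item for closed $L$ and $r\in\Sigma$, $w\in\cl(Lr)$ iff either $w=w_1w_2$ with $w_1\in L$ and $w_2\to_0^*r$, or $wr'\in L$ for some $r'r\in P$. The symmetric statement holds for $\cl(rL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\R_0$ satisfying (B), splitting shows that $\{w\mid w\to_0^*s\}$ is generated from $G_s$ by the context-free grammar with productions $G_t\Rightarrow t\mid G_\eps G_t\mid G_tG_\eps$ for $|t|\le1$, and $G_t\Rightarrow G_{r_1}\cdots G_{r_m}$ for each rule $r_1\cdots r_m\to t$. This gives the polynomial test. Under (B), take $\R_0=\R$ and $P=\emptyset$, and use splitting.

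Assume (L), and discard the trivial rule $\eps\to\eps$. Call a rule an \emph{insertion} if its left-hand side is empty. Suppose that an insertion $\eps\to v$ is directly followed by a step $u\to v'$, and that $u$ shares $j\ge1$ positions with the inserted word. The two steps then amount to one application of a rule of total length
\[
(|u|-j)+(|v|-j+|v'|)\le4-2j\le2.
\]
Add all nontrivial rules that arise in this way, until no new ones appear. This does not change $\to^*$, and there are only $O(|\Sigma|^2)$ possible rules. Let $\R_0$ consist of the resulting rules with at most one letter on the right. The others are insertions of two-letter words, and these words form $P$.

A shortest derivation between two words contains no overlap of the above kind. So an insertion directly followed by a non-insertion can be swapped with it, and the derivation remains shortest. We may therefore assume that all insertions come last. If the final word has at most one letter, then no word of $P$ is inserted. This proves item 1.

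In item 2, both conditions are clearly sufficient. Conversely, let $w\to_0^*z$, and let $z$ lead by insertions to $w'r$ with $w'\in L$. If the final $r$ is already present in $z$, then $z=z'r$ with $z'\to^*w'$, and splitting gives the first condition. Otherwise it is created by an insertion $\eps\to vr$ at the right end of the word, where $|v|\le1$. Then $wv\to^*w'$, and so $wv\in L$. If $v=\eps$, the first condition holds with $w_2=\eps$. If not, the second holds.
\end{proof}

\begin{lemma}\label{lem:NP}
If $\R$ satisfies (B) or (L) and $\T$ is empty, then membership of short sequents in $\Kc$ is in NP. It is decidable in polynomial time if, moreover, $\R$ satisfies (B) and no axiom contains both a box role and a diamond role.
\end{lemma}

\begin{proof}
A sequent $\alpha\vdash_w\beta$ is derivable iff $w\to^*z$, where $\alpha\vdash_z\beta$ follows from derivable premises by a rule other than the RBox rule. If it is initial, we can check this by Lemma~\ref{lem:switch}(1). If the rule is a name rule, a lattice rule, $\Diamond_L$ or $\Box_R$, then its premises remain derivable with $w$ in place of $z$, so we can apply it backwards to $\alpha\vdash_w\beta$ itself. If it is $\Box_L$, then Lemma~\ref{lem:switch}(2) with $L=\Kc(C,\beta)$ gives polynomially many candidate premises, any one of which suffices. The same holds for $\Diamond_R$.

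This describes a sound and complete backward search. Regard the concepts asserted of an individual name as its children in a syntax tree. Each step of the search moves to a child in the syntax tree on the left or on the right, and lengthens the label by at most one. A rule with two premises sends them into disjoint subtrees. Hence distinct nodes of a successful search tree carry distinct pairs of positions in the two syntax trees. Such a search tree has $O(|\K|^2)$ nodes, and can be guessed and checked in polynomial time.

Now assume the additional conditions, so that $P=\emptyset$. Suppose that a $\Box_L$ step removes a suffix $w_2\in\Sigma_\Diamond^*$ from $w=w_1w_2$, where $w_2\to^*r$. Erasing all box roles from this derivation gives $w_2\to^*\eps$, and erasing all diamond roles gives $\eps\to^*r$. So $w_1\in L$ implies $w\in L$, and we may remove the empty suffix instead. Thus we may require the removed suffix to be empty or to contain a box role, and dually for $\Diamond_R$.

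Then every label has the form $pq$ with $p\in\Sigma_\Box^*$ and $q\in\Sigma_\Diamond^*$. Here $q$ is a suffix of the word formed by the diamond part of the initial label and the diamond roles passed in the left syntax tree. Dually, $p$ is a prefix of a word determined by the position in the right syntax tree. So a subgoal is determined by two positions and two lengths, and dynamic programming applies.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:SAT}
With empty TBoxes, consistency is coNP-hard for the shape $(1,1,1)$.
\end{lemma}

\begin{proof}
Take a CNF formula in variables $1,\dots,n$. Use diamond roles $t_i$, box roles $o_i$ and $p_i$, and the rules $t_i\to o_i$, $\eps\to o_i$ and $t_i\to p_i$. For a literal $\lambda$ on variable $i$, let $E_\lambda$ be $[o_n]\cdots[o_1]D$, with $[o_i]$ replaced by $[p_i]$ if $\lambda$ is positive and omitted if $\lambda$ is negative. Put
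\[
C=\dia{t_1}[o_1]\cdots\dia{t_n}[o_n]\bigvee_{\text{clauses }\gamma}\ \bigwedge_{\lambda\in\gamma}E_\lambda .
\]
Run the search of Lemma~\ref{lem:NP} on $C\vdash_\eps D$. Each block $\dia{t_i}[o_i]$ appends $t_i$ to the label and then optionally removes it. So the search chooses a subword $w$ of $t_1\cdots t_n$, that is, an assignment. It must then derive $E_\lambda\vdash_wD$ for some literal $\lambda$ of every clause. This sequent is derivable iff the assignment satisfies $\lambda$, since only $\eps$ rewrites to $\eps$. Hence the ABox $\{b:C,\ \neg(b:D)\}$ is inconsistent with the RBox iff the formula is satisfiable.
\end{proof}

The remaining reductions use only diamond roles. Write $\dia{r_1\cdots r_j}D$ for $\dia{r_1}\cdots\dia{r_j}D$. For a word $w$ and a finite language $T$, let
\[
\A_{w,T}=\{b:\dia{w}D,\ \neg(bIy)\}\cup\{y::\dia{t}D\mid t\in T\}.
\]

\begin{lemma}\label{lem:word}
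$(\A_{w,T},\emptyset,\R)$ is inconsistent iff $w\in\cl(T)$.
\end{lemma}

\begin{proof}
In any model $\M$, the language $\{z\mid f_z(D^\M)\le y^\M\}$ is closed, contains $T$, and omits $w$. Conversely, let $w\notin\cl(T)$. Take objects $a_z$ and features $x_z$ for $z\in\Sigma^*$, and put $a_z\,s\,x_{z'}$ iff $z'sz\in\cl(T)$. As in Lemma~\ref{lem:model}, this is an enriched formal context which satisfies $\R$, and $f_r(a_z)=a_{rz}$. Interpreting $D$, $b$ and $y$ as $a_\eps$, $a_w$ and $x_\eps$ gives a model.
\end{proof}

We now show that role intersection can make a rewriting step depend on its context. Let $\mathcal E$ be a finite set of \emph{erasing rules} $u\to\eps$ over an alphabet $\Delta$, and write $\leadsto$ for rewriting by $\mathcal E$ in any number of steps. A \emph{guarded rule} has the form $l\,[s\to s']\,l'$, where $l,l'\in\Delta^*$ and $s,s'\in\Delta\cup\{\eps\}$. It turns $zsz'$ into $zs'z'$, provided that $z\leadsto l$ and $z'\leadsto l'$. The words $z$ and $z'$ are only tested, and are not changed. Given finitely many guarded rules, a \emph{move} is an application of an erasing rule or of a guarded rule.

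\begin{lemma}\label{lem:guard}
Let $t\in\Delta^*$. For each guarded rule $\gamma=l\,[s\to s']\,l'$ take a new role $c_\gamma$. Let $\R$ consist of the axioms $I\sqsubseteq u$ for the erasing rules and $s'\sqcap c_\gamma\sqsubseteq s$ for the guarded rules. Let $T$ consist of $t$ and the words $l\,c_\gamma\,l'$. Then a word $w\in\Delta^*$ is in $\cl(T)$ iff some sequence of moves leads from $w$ to $t$.
\end{lemma}

\begin{proof}
Let $L_0$ be the set of words in $\Delta^*$ from which $t$ can be reached. Let $L_1$ be the set of words $zc_\gamma z'$ with $z,z'\in\Delta^*$, $z\leadsto l$ and $z'\leadsto l'$, where $l,l'$ belong to $\gamma$. The erasing axioms give $L_1\subseteq\cl(T)$. Then $L_0\subseteq\cl(T)$, by induction on the number of moves.

Conversely, $L=L_0\cup L_1$ contains $T$ and is closed under the erasing axioms. Suppose that $zs'z'$ and $zc_\gamma z'$ are in $L$. The second word is in $L_1$, so $z,z'\in\Delta^*$, and $\gamma$ turns $zsz'$ into $zs'z'$. The first word is then in $L_0$, and hence so is $zsz'$. Thus $L$ is closed, and $L=\cl(T)$.
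\end{proof}

\begin{lemma}\label{lem:hack}
With empty TBoxes, consistency is $\HA$-hard for the shape $(1,1,2)$, for reflexive RBoxes, and for co-reflexive RBoxes.
\end{lemma}

\begin{proof}
Take a lossy channel system. Let $\Delta$ consist of its states, messages and transitions, and a marker $\lm$. The erasing rules are $a\to\eps$ for the messages $a$. Each transition $\delta$ has the following guarded rules:
\[
\begin{array}{lllll}
\delta=(q,!a,q'):\ & \lm q\,[\eps\to\delta],\ & \lm\,[q\to a]\,\delta,\ & \lm\,[\delta\to q'];\ &\\[1mm]
\delta=(q,?a,q'): & \lm\,[a\to\delta]\,q, & [\lm\to\eps]\,\delta q, & \delta\,[q\to q'], & [\delta\to\lm]\,q'.
\end{array}
\]
A guard prescribes exactly the letters other than messages on each side of the rewritten position. Below, $z,z_1,z_2$ range over words of messages. By inspection of the rules, every word reachable from $\lm q_0$ has one of the following forms, to which we assign a configuration.
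\[
\begin{array}{l|l|l}
\text{transition in progress} & \text{word} & \text{configuration}\\ \hline
\text{none} & z_1\lm zq & (q,z)\\
\delta=(q,!a,q') & z_1\lm zq\delta & (q,z)\\
\delta=(q,!a,q') & z_1\lm z\delta & (q',z)\\
\delta=(q,?a,q') & z_1\lm z_2\delta zq,\quad z_1\delta zq,\quad z_1\delta zq' & (q',z)
\end{array}
\]
The second rule for writing performs the transition $\delta$. The first rule for reading loses the messages in front of the chosen $a$ and then performs $\delta$. Every other move loses a message or leaves the configuration unchanged. Conversely, each transition is simulated by applying its rules in order, and each loss by an erasing rule. So $\lm q_f$ is reachable from $\lm q_0$ iff $(q_f,\eps)$ is reachable from $(q_0,\eps)$. The axioms given by Lemma~\ref{lem:guard} have shape $(1,1,2)$, and Lemma~\ref{lem:word} completes the reduction.

For the other two claims, take the states, the messages, and markers $\lm,\rmk$ as letters. Use the ordinary rewriting rules $qa\to aq$ and $aq\to qa$ for all states $q$ and messages $a$, the rule $q\rmk\to aq'\rmk$ for each $(q,!a,q')$, the rule $\lm qa\to\lm q'$ for each $(q,?a,q')$, and $r\to\eps$ for every letter $r$. No rule increases the number of markers or of state letters. So in a derivation of $\lm q_f\rmk$ from $\lm q_0\rmk$, every word has the form $\lm z_1qz_2\rmk$, and represents $(q,z_1z_2)$. Hence such a derivation exists iff $(q_f,\eps)$ is reachable. These rules form a co-reflexive RBox. Reversing all of them, and exchanging the initial and the final word, gives a reflexive one. In both cases Lemma~\ref{lem:word} applies.
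\end{proof}

\begin{lemma}\label{lem:group}
Let $m+n=3$. There is an RBox with axioms of shapes $(2,0,1)$, $(0,2,1)$ and $(m,n,1)$ for which consistency with an empty TBox is undecidable.
\end{lemma}

\begin{proof}
By the Novikov--Boone theorem, some finitely presented group $G$ has an undecidable word problem \cite[Chapter~IV]{LS}. After adding generators, we may assume that all relators have length three, and that the formal inverse of a relator is a relator. Let $\Sigma$ consist of the generators and their formal inverses. Take the rules $rr^{-1}\to\eps$ and $\eps\to rr^{-1}$ for $r\in\Sigma$. For each relator $\rho=\rho_1\rho_2$ with $|\rho_1|=m$, take the rule $\rho_1\to\rho_2^{-1}$.

All these rules are valid in $G$. For each relator we have $\rho\to\rho_2^{-1}\rho_2\to^*\eps$, and hence also $\eps\to^*\rho\rho^{-1}\to^*\rho$. So $w\to^*\eps$ iff $w=1$ in $G$. Now apply Lemma~\ref{lem:word} with $T=\{\eps\}$.
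\end{proof}

\begin{lemma}\label{lem:cap}
There is an RBox with axioms of shapes $(2,0,1)$ and $(0,1,2)$ for which consistency with an empty TBox is undecidable.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Proofs of the theorems}\label{ssec:proof}

The ABox $\A_{w,T}$ is inconsistent with $\R$ iff its positive part and $\R$ entail $bIy$. So the lower bounds obtained through Lemma~\ref{lem:word} also apply to query answering.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The decision procedures, the finite universal models and the upper bounds follow from Lemma~\ref{lem:model}, Corollary~\ref{cor:univ}, and Lemmas~\ref{lem:H}, \ref{lem:Bfinite} and~\ref{lem:NP}. The lower bounds in item~3 are Lemmas~\ref{lem:SAT} and~\ref{lem:hack}.

Suppose that $S$ satisfies neither (H) nor (B). As (H) fails, $S$ allows all axioms of shape $(2,0,1)$. There are two cases.

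\fakeparagraph{Some shape in $S$ has $k\ge2$.} This shape has $n\ge1$, so $S$ allows all axioms of shape $(0,1,2)$, and Lemma~\ref{lem:cap} gives undecidability. Inconsistency is recursively enumerable by Corollary~\ref{cor:univ}, and so is the existence of a finite model. Therefore some consistent knowledge base has no finite model.

\fakeparagraph{All shapes in $S$ have $k=1$.} As (B) fails, $S$ allows all axioms of shape $(0,2,1)$. Consider the rules $rs\to\eps$ and $\eps\to rs$, which say that $f_r\circ f_s$ is the identity. On a finite lattice, $f_s\circ f_r$ is then the identity too, so $\A_{sr,\{\eps\}}$ has no finite model with this RBox. However, $sr$ does not rewrite to $\eps$, as one sees by interpreting $s$ and $r$ as successor and truncated predecessor on $\mathbb N$. By Lemma~\ref{lem:word}, the knowledge base is consistent. If (L) fails as well, then $S$ allows all axioms of some shape $(m,n,1)$ with $m+n=3$, and Lemma~\ref{lem:group} gives undecidability.

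\smallskip
Finally, an acyclic TBox is eliminated by replacing defined concepts with their definitions, in the ABox and in the queries. This leaves the RBox unchanged, and every model of the result expands to a model of the original knowledge base on the same context.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refl}]
By Lemmas~\ref{lem:H} and~\ref{lem:refl}, the languages of $\Kc$ are regular and membership is in $\HA$. Apply Lemma~\ref{lem:model} and Corollary~\ref{cor:univ} with $U=\Kc$. The lower bound is Lemma~\ref{lem:hack}.
\end{proof}

The separation queries between relations in \cite{MW} compare two roles at a named individual. The negation of an RBox axiom is a similar query in which both the object and the feature are quantified. An ABox entails a disjunction of such queries iff it is inconsistent with the corresponding RBox. So Theorem~\ref{thm:main} has a consequence for plain ABoxes.

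\begin{corollary}
With the number of role names unrestricted, it is $\HA$-complete to decide whether an \LE\ ABox entails a disjunction of queries $\exists a\exists x\,(aR_1x\wedge aR_2x\wedge\neg(aR_3x))$, where each $R_i$ is a role name or $I$.
\end{corollary}

\begin{remark}
No effective criterion can classify individual RBoxes in the way Theorem~\ref{thm:main} classifies shapes. From a word $w$ of the group $G$ above, the Adian--Rabin construction \cite[Chapter~IV]{LS} computes a finitely presented group which is trivial if $w=1$ and contains $G$ otherwise. Form its RBox as in Lemma~\ref{lem:group}. In the first case the RBox says that all roles equal $I$, and consistency with an empty TBox is decidable. In the second case it is undecidable.
\end{remark}

\section{Examples}\label{sec:examples}

The following table lists some familiar principles, for box roles $r,r'$ and a diamond role $s$. Each translation follows from \eqref{eq:axiom} by adjunction.
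\begin{center}
\begin{tabular}{|l|l|l|c|l|}
\hline
\textbf{principle} & \textbf{for all $C$} & \textbf{axiom} & \textbf{shape} & \textbf{satisfies}\\
\hline
reflexivity & $[r]C\sqsubseteq C$ & $r\sqsubseteq I$ & $(0,1,1)$ & H, B, L\\
co-reflexivity & $C\sqsubseteq[r]C$ & $I\sqsubseteq r$ & $(1,0,1)$ & H, B, L\\
symmetry & $C\sqsubseteq[r]\dia{s}C$ & $s\sqsubseteq r$ & $(1,1,1)$ & H, B, L\\
transitivity & $[r]C\sqsubseteq[r][r]C$ & $r\sqsubseteq rr$ & $(2,1,1)$ & B\\
density & $[r][r]C\sqsubseteq[r]C$ & $rr\sqsubseteq r$ & $(1,2,1)$ & H\\
seriality & $[r]C\sqsubseteq\dia{s}C$ & $sr\sqsubseteq I$ & $(0,2,1)$ & H, L\\
agreement & $[r]C\wedge[r']C\sqsubseteq C$ & $r\sqcap r'\sqsubseteq I$ & $(0,1,2)$ & H\\
confluence & $\dia{s}[r]C\sqsubseteq[r]\dia{s}C$ & $sr\sqsubseteq rs$ & $(2,2,1)$ & none\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{thm:main}, principles that share a letter in the last column can be combined over acyclic TBoxes without losing decidability. If they share none, then some RBox of the same shapes is undecidable, although the particular combination need not be. By Theorem~\ref{thm:refl}, all combinations are decidable once every role is reflexive.

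\fakeparagraph{Role intersection.} As in the example of \cite{MW}, let box roles record which features groups of users attribute to films. Take three groups $r$, $s$ and $t$. A feature reported by both $r$ and $s$ is really present, and $t$ overlooks nothing, so $\R=\{r\sqcap s\sqsubseteq I,\ I\sqsubseteq t\}$. Let $\A=\{b:[r]D,\ b:[s]D\}$ say that the first two groups regard the film $b$ as a drama. In Lemma~\ref{lem:H} we have $Z=\{t\}$, and
\[
\Kc(b,D)=t^*\{\eps,r,s\}\,t^*.
\]
This infinite language is represented by three words. The queries $b:D$ and $b:[t][t]D$ are entailed, since it contains $\eps$ and $tt$. The query $b:[r][s]D$ is not, since it omits $sr$.

\fakeparagraph{A cyclic TBox.} Let $\A=\{b:D\}$, $\T=\{D\sqsubseteq[r]D\}$ and $\R=\{r\sqsubseteq I\}$. From $b\vdash_wD$ and $[r]D\vdash_rD$, the TBox rule gives $b\vdash_{rw}D$. So $\Kc(b,D)=r^*$, and applying the rules forwards never stops. Theorem~\ref{thm:refl} nevertheless provides a finite universal model.

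\section{Conclusion and future work}\label{sec:concl}

For empty and acyclic TBoxes, we have determined which shapes of RBox axioms make \LE\ decidable, and which preserve finite universal models. For empty TBoxes we have also found the complexity of each maximal decidable set of shapes. Three questions remain.

\fakeparagraph{Complexity inside the decidable classes.} The lower bounds of Theorem~\ref{thm:main} do not settle every smaller set of shapes. For example, we have not determined the exact complexity under (H) when role intersection is absent.

\fakeparagraph{Few role names.} Our undecidable RBoxes are fixed, but they use many roles, and the number of roles in the complexity lower bounds grows with the input. The boundary may be different for one box role and one diamond role.

\fakeparagraph{Cyclic TBoxes.} Theorem~\ref{thm:refl} requires all roles to be reflexive, or all to be co-reflexive. By Lemma~\ref{lem:model}, arbitrary TBoxes admit finite universal models over any RBox whose closed languages are all regular. We do not know whether this condition is necessary.

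\begin{thebibliography}{99}\small
\bibitem{handbook} F.~Baader, D.~Calvanese, D.~McGuinness, D.~Nardi, P.~Patel-Schneider, editors (2003): \emph{The Description Logic Handbook}. Cambridge University Press.
\bibitem{BGM} M.~Baldoni, L.~Giordano, A.~Martelli (1998): A tableau calculus for multimodal logics and some (un)decidability results. In \emph{TABLEAUX 1998}.
\bibitem{LEALC} I.~van der Berg, A.~De Domenico, G.~Greco, K.~B.~Manoorkar, A.~Palmigiano, M.~Panettiere (2023): Non-distributive description logic. arXiv:2307.09561.
\bibitem{labelled} I.~van der Berg, A.~De Domenico, G.~Greco, K.~B.~Manoorkar, A.~Palmigiano, M.~Panettiere (2024): Labelled calculi for lattice-based modal logics. arXiv:2401.09887.
\bibitem{BvA} W.~J.~Blok, C.~J.~van Alten (2005): On the finite embeddability property for residuated ordered groupoids. \emph{Trans.\ Amer.\ Math.\ Soc.} 357.
\bibitem{CS} P.~Chambart, Ph.~Schnoebelen (2008): The ordinal recursive complexity of lossy channel systems. In \emph{LICS 2008}.
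\bibitem{rough} W.~Conradie, S.~Frittella, K.~Manoorkar, S.~Nazari, A.~Palmigiano, A.~Tzimoulis, N.~M.~Wijnberg (2021): Rough concepts. \emph{Information Sciences} 561. arXiv:1907.00359.
\bibitem{refutation} A.~De Domenico, G.~Greco, A.~Palmigiano, M.~Piazza, A.~Sabatini (2026): Refutation calculi for lattice-based logics: from display to tableaux. arXiv:2605.24717.
\bibitem{GJ} N.~Galatos, P.~Jipsen (2013): Residuated frames with applications to decidability. \emph{Trans.\ Amer.\ Math.\ Soc.} 365.
\bibitem{GW} B.~Ganter, R.~Wille (1999): \emph{Formal Concept Analysis: Mathematical Foundations}. Springer.
\bibitem{GR} V.~Greati, R.~Ramanayake (2024): Deducibility in the full Lambek calculus with weakening is HAck-complete. In \emph{Advances in Modal Logic} 15.
\bibitem{APT} G.~Greco, P.~Jipsen, F.~Liang, A.~Palmigiano, A.~Tzimoulis (2018): Algebraic proof theory for LE-logics. arXiv:1808.04642.
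\bibitem{Higman} G.~Higman (1952): Ordering by divisibility in abstract algebras. \emph{Proc.\ London Math.\ Soc.} (3) 2.
\bibitem{HS} I.~Horrocks, U.~Sattler (2004): Decidability of $\mathcal{SHIQ}$ with complex role inclusion axioms. \emph{Artificial Intelligence} 160.
\bibitem{Lambek} J.~Lambek (1999): Type grammar revisited. In \emph{Logical Aspects of Computational Linguistics}, LNCS 1582.
\bibitem{LMSS} P.~Lincoln, J.~Mitchell, A.~Scedrov, N.~Shankar (1992): Decision problems for propositional linear logic. \emph{Ann.\ Pure Appl.\ Logic} 56.
\bibitem{LS} R.~C.~Lyndon, P.~E.~Schupp (1977): \emph{Combinatorial Group Theory}. Springer.
\bibitem{roughDL} K.~B.~Manoorkar, A.~De Domenico, A.~Palmigiano (2024): Description logic for rough concepts. In \emph{Rough Sets, IJCRS 2024}.
\bibitem{MW} K.~Manoorkar, R.~Wang (2024): Query answering in lattice-based description logic. In \emph{LSFA 2024}. arXiv:2409.02289.
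\bibitem{Schmitz} S.~Schmitz (2016): Complexity hierarchies beyond Elementary. \emph{ACM Trans.\ Comput.\ Theory} 8.
\bibitem{SS} S.~Schmitz, Ph.~Schnoebelen (2011): Multiply-recursive upper bounds with Higman's lemma. In \emph{ICALP 2011}.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cap}}\label{app}

By Lemmas~\ref{lem:word} and~\ref{lem:guard}, it suffices to give a fixed system of erasing rules of length at most two and guarded insertions of single letters, for which reachability of a fixed word is undecidable.

\fakeparagraph{A correspondence problem.} Fix a rewriting system over an alphabet $\Gamma$ for which $w\to^*\eps$ is undecidable, as in Lemma~\ref{lem:group}. With a new letter $\$$, let $\Theta$ be the set of pairs
\[
(z_1'\$\cdots z_j'\$,\ \ z_1\$\cdots z_j\$\,\$),\qquad\text{where }j\ge0\text{ and }z_i\to z_i'\text{ in one step for all }i.
\]
Comparing the blocks between the letters $\$$ shows that
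\begin{equation}\label{eq:pcp}
w\to^*\eps\quad\text{iff}\quad w\$\,\theta_1=\theta_2\ \text{ for some }(\theta_1,\theta_2)\in\Theta.
\end{equation}
One-step rewriting is a rational relation, and hence so is $\Theta$. Fix a finite automaton with two output tapes which generates $\Theta$, and each of whose transitions writes one letter on one tape. Let $q_0$ be its initial state.

\fakeparagraph{The system.} For each symbol $a\in\Gamma\cup\{\$\}$, state $q$ and bit $i$, the alphabet $\Delta$ has a \emph{left letter} $(a,q,i)_L$ and a \emph{right letter} $(a,q,i)_R$. It also has the letters $\lm$, $\rmk$, $\#$, $\kappa$ and $e$. We use $\lambda$ for left letters and $\rho$ for right letters. Let $\mathrm{st}(\lambda,\rho)$ be the state of $\lambda$ if the two bits agree, and the state of $\rho$ otherwise. The erasing rules are
\[
e\to\eps,\qquad ed\to\eps,\qquad de\to\eps,\qquad \kappa\#\to\eps,\qquad \lambda\rho\to\eps,
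\]
for all $d\in\Delta\setminus\{e\}$ and all $\lambda,\rho$ with the same symbol. The guarded rules are the following.
\begin{enumerate}
\item $\lambda\,[\eps\to(a,q',i)_L]\,\#\rho$, where $i$ is the bit of $\rho$, if a transition from $\mathrm{st}(\lambda,\rho)$ to $q'$ writes $a$ on the first tape.
\item $\lambda\#\,[\eps\to(a,q',i)_R]\,\rho$, where $i$ differs from the bit of $\lambda$, if a transition from $\mathrm{st}(\lambda,\rho)$ to $q'$ writes $a$ on the second tape.
\item $\lambda\,[\eps\to\kappa]\,\#\rho$, if $\mathrm{st}(\lambda,\rho)$ is a final state.
\item $[\eps\to e]\,\lm$ and $\rmk\,[\eps\to e]$.
\end{enumerate}
The bits are chosen so that, after rule 1 or 2 is applied next to $\#$, the two neighbours of $\#$ determine the state $q'$. The letters $e$ serve to erase the outer parts of the word when a guard is tested.

Given $w\in\Gamma^*$, let $U_0$ be the word of left letters spelling $\$w\$$, and let $V_0$ be the right letter with symbol $\$$. All these letters have state $q_0$ and bit $0$. Put
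\[
W=e^N\,\lm\,U_0\,\#\,V_0\,\rmk\,e^N,\qquad N=|U_0|+4 .
\]
We show that moves lead from $W$ to $\lm\rmk$ iff $w\to^*\eps$. Call the factor from $\lm$ to $\rmk$ the \emph{core} of a word.

\fakeparagraph{Completeness.} Let $w\to^*\eps$, and take an accepting run which generates a pair as in \eqref{eq:pcp}. As long as both blocks of letters $e$ are at least as long as the core, a guard can erase any prefix or suffix of the core, together with the adjacent block. So rule 4 applies to $W$, and we first use it to make both blocks longer than the core will ever be. Next we follow the run by rules 1 and 2, inserting next to $\#$. The left letters then spell $\$w\$\theta_1$ from left to right, and the right letters spell $\$\theta_2$ from right to left. These two words are equal. We insert $\kappa$, erase $\kappa\#$, cancel the left letters against the right letters, and erase all letters $e$. This leaves $\lm\rmk$.

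\fakeparagraph{Soundness.} Consider a sequence of moves from $W$ to $\lm\rmk$. No move creates $\lm$ or $\rmk$, so no move of the sequence erases one. We show by induction that every word of the sequence has the form
\[
e^i\,\lm\,U\,M\,V\,\rmk\,e^j,\qquad M\in\{\#,\ \kappa\#,\ \eps\},
\]
where $U$ consists of left letters and $V$ of right letters. An erasing move which keeps both markers removes a letter $e$, or removes $M=\kappa\#$, or, when $M=\eps$, cancels the last letter of $U$ against the first letter of $V$. The guards of rule 4 require $\lm$ to lie to the right, or $\rmk$ to the left, of the inserted letter. So this rule only extends an outer block.

Suppose that one of the rules 1--3 inserts a letter between $z$ and $z'$, with $z\leadsto l$ and $z'\leadsto l'$. Then $z$ contains a left letter and $z'$ contains a right letter, so the position is inside the core. Also, $\#$ is present and survives the test. Therefore the test uses neither $\kappa\#\to\eps$ nor a rule $\lambda\rho\to\eps$. The other erasing rules can only shorten $z$ from the left and $z'$ from the right. Hence $l$ is a suffix of $z$, and $l'$ is a prefix of $z'$. It follows that $M=\#$, that $\lambda$ and $\rho$ are the actual neighbours of $\#$, and that the new letter is placed next to $\#$. This completes the induction.

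It also shows that the applications of rules 1 and 2 follow a run of the automaton from $q_0$. To erase $\#$, the sequence must apply rule 3, so the run reaches a final state, and after that the rules 1--3 are no longer applicable. Let $(\theta_1,\theta_2)\in\Theta$ be the output of this run. The words $U$ and $V$ must then cancel completely, which means that $\$w\$\theta_1=\$\theta_2$. By \eqref{eq:pcp}, $w\to^*\eps$.

The system does not depend on $w$. Its erasing rules give axioms of shape $(2,0,1)$, and its guarded rules give axioms $s'\sqcap c_\gamma\sqsubseteq I$ of shape $(0,1,2)$. This proves the lemma. \qed

\end{document}
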